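# The sharp minimax error of gradient-free Monte Carlo for smooth high-dimensional targets, via delayed rejection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately an expectation $\pi(h)$ can be estimated from one exact draw and $N$ evaluations of an unnormalized density on $\mathbb R^d$. The targets are smooth, with log-density Hessian of norm at most $(\log d)^{3/4}$ and squared score concentrated around $\mathcal Id$. The observables have asymptotic variance at most $\sigma^2$ under the Langevin diffusion, up to an exponentially small remainder and subject to moment conditions. When $d\to\infty$ with $d\le N\le e^{d/200}$, the minimax mean squared error over this class is asymptotic to $\mathcal I\sigma^2d/N$. If the alignment between the observable and the score is at most $\rho$, this value is multiplied by $(1+\rho^2)/2$. The lower bound holds for every algorithm, whatever its memory and estimator; the targets used to prove it are not log-concave. The bound is approached arbitrarily closely by ordinary averages along a reversible delayed rejection chain. In the units of optimal scaling theory, the limit $\rho\to0$ corresponds to a speed of $4/\mathcal I$ per evaluation, against $1.33/\mathcal I$ for the optimally tuned Metropolis algorithm.

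**AMS subject classifications:** Primary 65C05; secondary 65C40, 62C20.
**Keywords and phrases:** Delayed rejection, optimal scaling, minimax risk, Gaussian random field, antithetic proposals.

## 1. Learning from rejected candidates

A Metropolis algorithm pays one evaluation of the target density $\pi$ for each candidate, and forgets this value if the candidate is rejected. The delayed rejection strategy of Tierney and Mira (1999) and Green and Mira (2001) keeps the value until the end of the iteration and uses it to build further candidates. Adaptive algorithms and surrogate models keep such values for the whole run. In each case, one would like to know how much accuracy can be gained for a given number of evaluations.

In high dimensions, the usual yardstick is the diffusion limit of Roberts, Gelman and Gilks (1997). For a product target whose components have Fisher information $\mathcal I$, one coordinate of the optimally tuned Metropolis chain converges to a Langevin diffusion with speed $1.33/\mathcal I$. Bédard, Douc and Moulines (2012, 2014) carried this analysis over to multiple-try and delayed rejection algorithms. They found that an independent second candidate is asymptotically useless, whereas an antithetic one roughly doubles the speed per iteration. They also expected that further candidates would not repay their cost.

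Such results compare particular algorithms, and leave open how far any of them is from the best possible use of the evaluations. Pozza and Zanella (2024) bound the gain of algorithms that generate all their candidates before evaluating any. Andrieu et al. (2024) and Andrieu and Power (2026) obtain the order of the Metropolis spectral gap. Lower bounds for arbitrary algorithms are given by Mathé and Novak (2007) for integration and by Ge, Lee and Lu (2020) for normalizing constants. For sampling, see Chewi et al. (2023), Zhou and Suzuki (2026), and Zou and Wang (2026). These bounds concern orders of magnitude, so they cannot separate methods that differ by a constant factor.

This paper identifies the constant. We compute the asymptotic minimax mean squared error over a nonparametric class of smooth targets, with no product structure and no restriction on the algorithm. We then construct delayed rejection chains that come arbitrarily close to it. On this class, learning within a single iteration therefore achieves all that can be guaranteed with unlimited memory.

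Several ingredients come from earlier work:

- Gaussian random potentials, sequential conditioning and Gaussian tilting appear in the lower bounds of Zhou and Suzuki (2026) and Zou and Wang (2026). The tilting is a form of planting (Achlioptas and Coja-Oghlan (2008)).
- Chaos expansions are a standard tool for diffusions in Gaussian environments (Komorowski, Landim and Olla (2012)).
- Our algorithm combines finite differences on random subspaces (Pozza and Zanella (2026)), an auxiliary centre (Tjelmeland (2004)) and over-relaxation (Adler (1981); Neal (1998)). Its analysis uses a dual certificate, as Kook and Vempala (2026) do for hit-and-run.

Section 2 defines the class of problems and states the lower bound, Theorem 1. Section 3 presents the algorithm, its error bound in Theorem 3, and the resulting minimax formula. Section 4 relates this formula to the known scaling limits, and Section 5 discusses its scope. Appendix A collects general facts, and Theorems 1 and 3 are proved in Appendices B and C.

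## 2. A lower bound for arbitrary gradient-free algorithms

A *problem* is a pair $(U,h)$, where $U\in C^\infty(\mathbb R^d)$, $\pi\propto e^{-U}$ is a probability measure, and $h\in L^2(\pi)$.

An *algorithm with budget $N$* knows $h$ and receives one draw $X_0\sim\pi$. It evaluates $U$ at no more than $N$ points and returns an estimate $\hat h$ of $\pi(h)$. The points and the estimate may be arbitrary measurable functions of the earlier observations and of a random seed. All other computation is free.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm under $\pi$ or under the probability measure in use. For a vector field $V$, let
$$\delta V=\langle\nabla U,V\rangle-\operatorname{div}V .$$
The Langevin diffusion
$$dW_t=-\nabla U(W_t)\,dt+\sqrt2\,dB_t \tag{1}$$
has generator $u\mapsto-\delta\nabla u$. If $u$ solves the Poisson equation $\delta\nabla u=h-\pi(h)$, time averages of $h$ along (1) have asymptotic variance $2\pi(|\nabla u|^2)$. Any other solution of $\delta V=h-\pi(h)$ gives the upper bound $2\pi(|V|^2)$ on this variance.

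Fix $\mathcal I,\sigma>0$ and $\rho\in(0,1]$, and set $\Lambda=(\log d)^{3/4}$. We use the following assumptions.

**(A1)** $\|\nabla^2U(x)\|_{\rm op}\le\Lambda$ for all $x$, and $\pi\big[(|\nabla U|^2/d-\mathcal I)^2\big]\le d^{-1/2}$.

**(A2)** There is a $C^1$ vector field $V$ such that
$$\|h-\pi(h)-\delta V\|_2\le e^{-d/200},\qquad 2\pi(|V|^2)\le\sigma^2 ,$$
and each of $\|h-\pi(h)\|_2$, $\|V\|_4$ and $\|\nabla V\|_2$ is at most $\Lambda$.

**(A3)** The same field satisfies $2\pi(\langle\nabla U,V\rangle^2)\le\rho^2\sigma^2\mathcal Id$.

Let $\mathcal C_d(1)$ be the class of problems satisfying (A1–2). For $\rho<1$, let $\mathcal C_d(\rho)$ be the class satisfying (A1–3). The minimax Monte Carlo mean squared error is
$$\mathcal M_d(N,\rho)=\inf_{\text{algorithms}}\ \sup_{(U,h)\in\mathcal C_d(\rho)}\mathbb E\big[(\hat h-\pi(h))^2\big].$$

**Remark 1.** For $V=\nabla u$, Bochner's identity gives $\|\nabla V\|_2^2\le\operatorname{Var}_\pi h+\Lambda\sigma^2/2$. The following problems therefore belong to these classes for large $d$ and suitable $\sigma$.

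- Let $\pi$ be a product of smooth densities $f$ with $[\ln f]''$ bounded. Let $h$ be a smooth, square integrable function of $x_1$ for which $u'$ has a finite fourth moment. This is the setting of optimal scaling theory, and (A3) holds for every $\rho>0$.
- Let $\nabla^2U$ lie between two fixed positive multiples of the identity, with $\pi(|\nabla U|^2)=\mathcal Id$, and let $h$ be 1-Lipschitz. Then (A1) follows from the Poincaré inequality, and (A2) holds because $\nabla u$ is bounded.

**Theorem 1.** *Let $N=N_d$ satisfy $d\le N\le e^{d/200}$. Then*
$$\liminf_{d\to\infty}\frac Nd\,\mathcal M_d(N,\rho)\ \ge\ \frac{1+\rho^2}{2}\,\mathcal I\sigma^2 .$$
*This remains true if, in each dimension, $h$ is restricted to one suitably chosen multiple of $x_1$.*

The proof is in Appendix B, but the origin of the constant is easily described. Take two stationary Gaussian fields $A$ and $B$ with the same spatial correlation, variances $a^2$ and $1$, and mutual correlation $\rho$. Under the density $e^{-A}$, the mean of $B$ is close to $-\operatorname{Cov}(A,B)$. Wherever an algorithm chooses to look, each evaluation reveals at most one new bivariate Gaussian observation. Estimating a covariance from $N$ such observations leaves a variance of $(1+\rho^2)a^2/N$. The main work is to show that these problems lie in $\mathcal C_d(\rho)$ without losing a constant factor in $\sigma^2$.

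## 3. A delayed rejection algorithm with an antithetic final candidate

Let $\gamma$ be the standard Gaussian law on $\mathbb R^K$, and let $F$ be the distribution function of $|\xi|$ under $\gamma$. Define
$$\Psi(\xi)=-\frac{\xi}{|\xi|}\,F^{-1}\big(1-F(|\xi|)\big),\qquad\Psi(0)=0 .$$
This involution preserves $\gamma$, and is antithetic in both direction and length.

The algorithm has parameters $K\in\mathbb N$, $R\ge1$ and $\epsilon\in(0,1/2)$. We write $\mathsf C=[-R,R]^K$. From the current state $x$, one iteration proceeds as follows.

**Algorithm 1.**

(a) Draw a uniformly distributed $d\times K$ matrix with orthonormal columns, and let $S$ be this matrix divided by $\sqrt{\mathcal I}$. Draw $w$ uniformly in $\mathsf C$ and set $z=x-Sw$.

(b) Evaluate $U$ at the candidates $z,z+Se_1,\dots,z+Se_K$, and reject them. Set $\mu_k=U(z)-U(z+Se_k)+1/2$ for $k\le K$, and define
$$D(u)=U(z+Su)-U(z)+\langle\mu,u\rangle-|u|^2/2,\qquad u\in\mathbb R^K .$$

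(c) With probability $1-\epsilon$, set $w^*=\mu+\Psi(w-\mu)$. Otherwise, draw $w^*$ from $\mathcal N(\mu,I_K)$ conditioned on $\mathsf C$.

(d) Accept the final candidate $z+Sw^*$ with probability $\mathbf 1_{\mathsf C}(w^*)\big(1\wedge e^{D(w)-D(w^*)}\big)$. If it is rejected, stay at $x$.

An iteration costs at most $K+2$ evaluations. The first $K+1$ candidates serve only to fit a Gaussian approximation, whose error $D$ vanishes at $0,e_1,\dots,e_K$. As in Tierney and Mira (1999), the reverse move uses the same rejected candidates, so it requires no further evaluation.

**Theorem 2.** *For every $U$ and all values of the parameters, Algorithm 1 is reversible with respect to $\pi$.*

*Proof.* Let $x\sim\pi$. Given $S$, the map $(x,w)\mapsto(z,w)$ has unit Jacobian. The conditional law of $w$ given $(S,z)$ is therefore
$$\nu(dw)\propto\mathbf 1_{\mathsf C}(w)\,e^{-U(z+Sw)}dw\propto\mathbf 1_{\mathsf C}(w)\,e^{-D(w)}\,\mathcal N(\mu,I_K)(dw). \tag{2}$$
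Both $\mu$ and $D$ depend on $(S,z)$ only. The first option in (c) thus gives a Metropolis kernel $T_0$ for $\nu$ with an involutive proposal (Tierney (1998)), and the second gives an independence sampler $T_1$ for $\nu$. Hence $T=(1-\epsilon)T_0+\epsilon T_1$ is $\nu$-reversible. The old and new states are exchangeable given $(S,z)$, and so are exchangeable. ∎

Start the chain at $X_0\sim\pi$ and run $M=\lfloor(N-1)/(K+2)\rfloor$ iterations. The average $\hat h=M^{-1}\sum_{i=1}^Mh(X_i)$ then respects the budget $N$.

**Theorem 3.** *Fix $\mathcal I,\sigma,\eta>0$. There exist $K$, $R$, $\epsilon$ and $d_0$ such that, for $d\ge d_0$, $d\le N\le e^{d/200}$, and every problem satisfying (A1–2),*
$$N\,\mathbb E\big[(\hat h-\pi(h))^2\big]\le\pi\big(|\nabla U|^2|V|^2+\langle\nabla U,V\rangle^2\big)+\eta d .$$

The proof is in Appendix C. By (A1–2) and the Cauchy–Schwarz inequality,
$$\pi(|\nabla U|^2|V|^2)\le\tfrac12\mathcal I\sigma^2d+d^{3/4}\Lambda^2 .$$
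The term $\pi(\langle\nabla U,V\rangle^2)$ obeys the same bound, and is controlled by (A3) when $\rho<1$. Combining Theorems 1 and 3 gives our main conclusion.

**Corollary 4.** *Fix $\mathcal I,\sigma>0$ and $\rho\in(0,1]$. If $d\to\infty$ with $d\le N\le e^{d/200}$, then*
$$\mathcal M_d(N,\rho)\sim\frac{1+\rho^2}{2}\cdot\frac{\mathcal I\sigma^2d}{N}.$$
*For every $\eta>0$, some fixed choice of parameters in Algorithm 1 has worst-case error asymptotically within a factor $1+\eta$ of this value.*

## 4. Comparison with the optimal scaling limits

A Langevin limit with speed $\lambda$ per evaluation identifies $N$ evaluations with a time $\lambda N/(2d)$ for the diffusion (1). Over long runs, the corresponding mean squared error is $2\sigma^2d/(\lambda N)$. The value in Corollary 4 is thus the error of a diffusion run at speed
$$\lambda^\star=\frac{4}{(1+\rho^2)\,\mathcal I}.$$

For one coordinate of a product target, $\rho$ can be taken arbitrarily small, and $\lambda^\star$ approaches $4/\mathcal I$. The Metropolis algorithm with acceptance rate $0.234$ has speed $1.326/\mathcal I$, which is smaller by a factor of $3.02$. The antithetic two-step algorithm of Bédard, Douc and Moulines (2014) reaches about $1.5/\mathcal I$ if one counts its candidates as they do. Additional candidates can therefore repay their cost, provided that their values are used to position the last one.

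The factor $1+\rho^2$ appears on both sides of the argument. For the algorithm, it arises because moving across the level sets of $U$ relies on the radial part of $\Psi$. In the lower bound, it is the variance of a product of two standard Gaussian variables with correlation $\rho$.

## 5. Discussion

Corollary 4 shows that adaptation across iterations, non-reversible dynamics, control variates and surrogate models cannot improve on Algorithm 1 in the worst case over $\mathcal C_d(\rho)$. This holds even for budgets that are exponential in the dimension.

The result is a minimax statement, and smaller classes may be easier. For instance, a Gaussian target can be learned exactly. Our least favourable targets are widely spread, nearly periodic and not log-concave, and we do not determine the constant for log-concave targets.

The result is also asymptotic. The chain starts in stationarity and uses $\mathcal I$ as a tuning parameter. We have not optimized $K$, $R$ and $\epsilon$, and we make no claim about performance in moderate dimensions.

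## Appendix A: General results

Rescaling $x$ and $h$ reduces both proofs to $\mathcal I=\sigma=1$, which we assume from now on. This changes the remaining bounds in (A1–2) by constant factors. The problems of Appendix B satisfy those bounds with a diverging margin, and Appendix C is unaffected by such factors.

**The van Trees inequality** (Gill and Levit (1995)). Let $\theta\in[-\theta_0,\theta_0]$ have the squared-cosine density vanishing at $\pm\theta_0$. In a smooth Gaussian model with Fisher information at most $J$, every estimator satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge(J+10/\theta_0^2)^{-1}. \tag{A.1}$$

**Wick products** (Janson (1997)). For centred, jointly Gaussian complex variables, Wick products are generated by $:\!e^{\ell}\!:\,=e^{\ell-\mathbb E\ell^2/2}$. Consider a finite sum
$$X=\sum f(i_1,\dots,i_j):\!\xi^1_{i_1}\cdots\xi^j_{i_j}\!:\,,$$
where $f$ may be vector-valued and each family $(\xi^l_i)_i$ is orthogonal in $L^2$. For $p\ge2$,
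$$\mathbb E|X|^2\le j!\sum|f(i_1,\dots,i_j)|^2\prod_l\mathbb E|\xi^l_{i_l}|^2,\qquad\|X\|_p\le(p-1)^{j/2}\|X\|_2 . \tag{A.2}$$
The second inequality holds throughout the chaos of order $j$. If $g_1,\dots,g_n$ are orthonormal real variables of the same Gaussian space, then $g_iX-:\!g_iX\!:$ lies in the chaos of order $j-1$, and
$$\sum_i\mathbb E\,|g_iX-:\!g_iX\!:|^2\le j\,\mathbb E|X|^2 . \tag{A.3}$$

**Random frames.** Let $S$ be a uniform $d\times K$ matrix with orthonormal columns. For a matrix $H$ and vectors $a,b$, the standard moment formulas give $\mathbb E[S^\top HS]=d^{-1}(\operatorname{tr}H)I_K$ and
$$\mathbb E\Big|S^\top HS-\frac{\operatorname{tr}H}{d}I_K\Big|^2\le\frac{C_K|H|^2}{d^2},\qquad \operatorname{Var}\langle S^\top a,S^\top b\rangle\le\frac K{d^2}\big(|a|^2|b|^2+\langle a,b\rangle^2\big). \tag{A.4}$$
Each coordinate of $S^\top a$ is sub-Gaussian with variance parameter $|a|^2/d$.

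**Lemma 5.** *Under (A1), $\|\nabla U\|_p\le C_p\sqrt{\Lambda d}$ for every $p\ge2$, and $\|\Delta U/d-1\|_2\le Cd^{-1/4}$.*

*Proof.* For $a\in\mathbb R^d$ and $X\sim\pi$,
$$1=\mathbb E\,e^{U(X)-U(X-a)}\ge\mathbb E\,e^{\langle a,\nabla U(X)\rangle-\Lambda|a|^2/2}.$$
Each $\partial_iU(X)$ is therefore sub-Gaussian, which gives the first bound.

For a smooth compactly supported field $W$, integration by parts gives
$$\pi\big((\delta W)^2\big)=\pi\big(\langle W,\nabla^2U\,W\rangle+\operatorname{tr}(\nabla W\nabla W)\big).$$
Applying this to truncations of $\nabla U$ yields $\|\,|\nabla U|^2-\Delta U\|_2^2\le C\Lambda^2d$. The second bound now follows from (A1). ∎

**Lemma 6.** *Let $P$ be a $\pi$-reversible kernel and $g\in L^2(\pi)$. Suppose that $\pi(gf)^2\le\beta\langle f,(1-P)f\rangle_\pi$ for all $f\in L^2(\pi)$. Then the average of $g$ over $M$ stationary iterations has second moment at most $2\beta/M$.*

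*Proof.* The hypothesis implies that $(1-\lambda)^{-1}$ has integral at most $\beta$ under the spectral measure of $g$. The second moment is the integral, under that measure, of
$$\frac1M\Big[\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^M)}{M(1-\lambda)^2}\Big]\le\frac1M\Big[\frac{1+\lambda}{1-\lambda}+1\Big]=\frac2{M(1-\lambda)}.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1. The random problems

Set
$$n=d-1,\qquad s=(\log d)^{-1/20},\qquad\tau=(\log d)^{1/4},\qquad a=s\sqrt n .$$
Let $\Omega=\{\pm n^{-1/2}\}^n$, a set of unit vectors, and define the kernel
$$k(y)=2^{-n}\sum_{\omega\in\Omega}e^{i\langle\omega,y\rangle}=\prod_{l=1}^n\cos(y_l/\sqrt n).$$

Fix $L>0$, and draw $\theta$ from the prior in (A.1) with $\theta_0=La/\sqrt N$. Since $N\ge d$, we have $\theta_0\to0$. Put
$$\lambda_\pm=\frac{1\pm\rho}2,\qquad v_\pm=\lambda_\pm\Big(1\mp\frac{2\lambda_\pm\theta}{(1+\rho^2)a}\Big).$$
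Given $\theta$, let $H_\pm$ be independent centred Gaussian fields on $\mathbb R^n$ with covariances $v_\pm k(y-y')$. When $\rho=1$, the field $H_-$ vanishes and is omitted below. Define
$$A=a(H_++H_-),\qquad B=H_+-H_- .$$
The pair $(A,B)$ has covariance $\Sigma\,k(y-y')$. Since $\lambda_+^2+\lambda_-^2=(1+\rho^2)/2$,
$$\Sigma_{11}=a^2\Sigma_{22},\qquad\Sigma_{22}=1+O(1/a),\qquad m:=-\Sigma_{12}=\theta-a\rho .$$

For $x\in\mathbb R^d$, use the coordinates
$$t=\tau^2s^{-2}x_1,\qquad y=s^{-1}(x_2,\dots,x_d),\qquad\phi=\frac{t-B(y)}\tau .$$
With $g(\phi)=\sqrt{1+\phi^2}$, the random problem is
$$U(x)=\tfrac12e^{-2n}|y|^2+A(y)+g(\phi),\qquad h(x)=c_dt,\qquad c_d=\frac{1-s^{1/4}}{\sqrt2\,s}. \tag{B.1}$$
Under $\pi$, the variables $\phi$ and $y$ are independent. The first has density proportional to $e^{-g}$. The second has density proportional to $e^{-A}$ with respect to $\gamma_0=\mathcal N(0,e^{2n}I_n)$.

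Let $\mathbb P$ be the joint law of $\theta$, the fields, the draw $X_0\sim\pi$ and the seed. Define $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\zeta=\int e^{-A(y)-\Sigma_{11}/2}\gamma_0(dy).$$
We have $\mathbb E[\zeta\mid\theta]=1$. For independent $y,y'\sim\gamma_0$ and large $n$, we also have $\mathbb E\,k(y-y')^2\le(3/4)^n$. Since $a^2=o(n)$,
$$\mathbb E\zeta^2=\mathbb E\,e^{\Sigma_{11}k(y-y')}\le1+e^{2a^2}(3/4)^{n/2}\to1 .$$
The total variation distance between $\mathbb P$ and $\mathbb Q$ therefore tends to $0$.

Under $\mathbb Q$, the law of $\theta$ is unchanged, and $X_0$ still has law $\pi$ given the fields. Write $Y$ for the $y$-coordinate of $X_0$. Gaussian tilting gives a second description of $\mathbb Q$:

- $\theta$, $Y\sim\gamma_0$ and $\phi(X_0)$ are independent;
- given these variables, $H_\pm$ keep their covariances and have means $-av_\pm k(\cdot-Y)$.

### B.2. The information in $N$ evaluations

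Reveal to the algorithm $Y$, $\phi(X_0)$, and the values of $H_\pm$ at $Y$ and at the $y$-coordinate of each query. These determine $X_0$ and all the replies.

Under $\mathbb Q$, the initial values $H_\pm(Y)\sim\mathcal N(-av_\pm,v_\pm)$ carry Fisher information $O(1)$ about $\theta$. The remainders $H_\pm-H_\pm(Y)k(\cdot-Y)$ are centred and independent of these values.

Let $y_0=Y$, and let $y_1,\dots,y_N$ be the successive query locations. Each is determined by the seed and the earlier observations. Gaussian conditioning therefore gives
$$H_\pm(y_j)=\sum_{l<j}w_{jl}H_\pm(y_l)+\varsigma_j\,\varepsilon_{j,\pm},$$
where $\varepsilon_{j,\pm}\sim\mathcal N(0,v_\pm)$ are independent of each other and of the past, given $\theta$. The coefficients $w_{jl}$ and $\varsigma_j\ge0$ depend only on $k$ and the locations, and not on $\theta$. The whole run can thus be simulated, without knowing $\theta$, from the initial data and $N$ independent pairs $\varepsilon_{j,\pm}$.

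The Fisher information of one pair is
$$\frac12\sum_\pm(\partial_\theta\log v_\pm)^2=\frac{1+o(1)}{(1+\rho^2)a^2}.$$
Since $N/a^2\ge s^{-2}\to\infty$, the initial data are negligible. By (A.1), every estimator $\hat\theta$ produced by an algorithm satisfies
$$\mathbb E_{\mathbb Q}(\hat\theta-\theta)^2\ge\frac{a^2}N\Big(\frac1{1+\rho^2}+\frac{10}{L^2}+o(1)\Big)^{-1}. \tag{B.2}$$

### B.3. Solving the divergence equation

In this subsection, derivatives are taken in $y$, and $\delta_0W=\langle\nabla A,W\rangle-\operatorname{div}W$. Norms refer to the value at $Y$ under $\mathbb Q$.

**Lemma 7.** *There are a smooth random vector field $W$ and a random function $r_0$ on $\mathbb R^n$ such that $\delta_0W=B-m-r_0$. For each fixed $p\ge2$ and all large $d$,*
$$\|r_0\|_2\le Ce^{-n/96},\qquad\|W-\nabla B\|_p\le C_ps,\qquad\|\nabla W\|_p+\|\nabla^2B\|_p\le C_p .$$

*Proof.* We work conditionally on $\theta$. Write $A(y)=\sum_\omega\alpha_\omega e^{i\langle\omega,y\rangle}$ and $B(y)=\sum_\omega\beta_\omega e^{i\langle\omega,y\rangle}$. Under $\mathbb P$, each family of coefficients is orthogonal, with squared norms $2^{-n}\Sigma_{11}$ and $2^{-n}\Sigma_{22}$ respectively. Define the shifted coefficients
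$$\alpha_\omega(y)=\alpha_\omega e^{i\langle\omega,y\rangle}+2^{-n}\Sigma_{11},\qquad\beta_\omega(y)=\beta_\omega e^{i\langle\omega,y\rangle}+2^{-n}\Sigma_{12}.$$
Under $\mathbb Q$, the family $(\alpha_\omega(Y),\beta_\omega(Y))$ is independent of $Y$ and has the law of $(\alpha_\omega,\beta_\omega)$ under $\mathbb P$. Moreover,
$$B(y)-m=\sum_\omega\beta_\omega(y),\qquad\nabla A(y)=\sum_\omega i\omega\,\alpha_\omega(y),\qquad\nabla B(y)=\sum_\omega i\omega\,\beta_\omega(y).$$

*A differentiation rule.* For $\boldsymbol\omega=(\omega_1,\dots,\omega_j)\in\Omega^j$, put $\bar\omega=\omega_1+\dots+\omega_j$. Let $E_{\boldsymbol\omega}(y)$ be the Wick polynomial $:\!\beta_{\omega_1}\alpha_{\omega_2}\cdots\alpha_{\omega_j}\!:$ evaluated at the shifted coefficients.

For every linear form $\ell$ in the original coefficients, with moments taken under $\mathbb P$,
$$:\!e^{\ell-A(y)}\!:\;=e^{-A(y)-\Sigma_{11}/2}\exp\big(\ell+\mathbb E[\ell A(y)]-\mathbb E\ell^2/2\big).$$
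The term $\mathbb E[\ell A(y)]$ produces exactly the shifts above. Differentiating in the coefficients of $\ell$ therefore gives
$$e^{-A(y)-\Sigma_{11}/2}E_{\boldsymbol\omega}(y)=e^{i\langle\bar\omega,y\rangle}:\!\beta_{\omega_1}\alpha_{\omega_2}\cdots\alpha_{\omega_j}e^{-A(y)}\!:\,.$$
Wick ordering commutes with differentiation in $y$, so
$$\nabla E_{\boldsymbol\omega}-E_{\boldsymbol\omega}\nabla A=i\bar\omega E_{\boldsymbol\omega}-\sum_{\omega\in\Omega}i\omega\,E_{(\boldsymbol\omega,\omega)}. \tag{B.3}$$

*The expansion.* Let $\chi_j(\boldsymbol\omega)=\mathbf 1\{|\bar\omega|^2\ge j/2\}$. Define $f_1=1$ and
$$f_{j+1}(\boldsymbol\omega,\omega)=f_j(\boldsymbol\omega)\,\chi_j(\boldsymbol\omega)\,\frac{\langle\bar\omega,\omega\rangle}{|\bar\omega|^2},$$
where terms with $\chi_j=0$ are zero. With sums over $\Omega^j$, set
$$F_j=\sum f_jE_{\boldsymbol\omega},\qquad r_j=\sum f_j(1-\chi_j)E_{\boldsymbol\omega},\qquad W_j=\sum f_j\chi_j\frac{i\bar\omega}{|\bar\omega|^2}E_{\boldsymbol\omega}.$$
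These are real by the symmetry $\boldsymbol\omega\mapsto-\boldsymbol\omega$. We have $F_1=B-m$ and $W_1=\nabla B$, and (B.3) gives
$$\delta_0W_j=F_j-r_j-F_{j+1}.$$
The required equation therefore holds with $W=\sum_{j=1}^nW_j$ and $r_0=\sum_{j=1}^nr_j+F_{n+1}$.

*The estimates.* Let $\operatorname{av}$ denote the uniform average over frequencies. For a fixed vector $b$, we have $\operatorname{av}\langle b,\omega\rangle^4\le3|b|^4/n^2$. Hence $\operatorname{av}f_{j+1}^4\le3\,(2/(jn))^2\operatorname{av}f_j^4$. Using $\Sigma_{22}\le2$ and $\Sigma_{11}\le2s^2n$, we obtain
$$j!\,\Sigma_{22}\Sigma_{11}^{j-1}(\operatorname{av}f_j^4)^{1/2}\le2j(7s^2)^{j-1}=:q_j^2 .$$

The ratio $|\bar\omega|^2/j$ is an average of $n$ independent nonnegative variables with mean $1$ and second moment at most $3$. Chernoff's bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives $\operatorname{av}(1-\chi_j)\le e^{-n/24}$. By (A.2) and the Cauchy–Schwarz inequality,
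$$\|F_j\|_2\le q_j,\qquad\|r_j\|_2\le e^{-n/96}q_j,\qquad\|W_j\|_2\le\sqrt{2/j}\;q_j .$$

By (B.3), $\nabla W_j$ is a sum of two terms. The first is a Wick sum with coefficients $-f_j\chi_j\bar\omega\bar\omega^\top/|\bar\omega|^2$, so its $L^2$ norm is at most $q_j$. The second has columns $\partial_lA\,W_j-:\!\partial_lA\,W_j\!:$. The variables $\partial_lA(Y)$ are orthogonal with variance $\Sigma_{11}/n\le1$, so (A.3) bounds its $L^2$ norm by $\sqrt2q_j$.

By (A.2), both $\|W_j\|_p$ and $\|\nabla W_j\|_p$ are then at most $3(p-1)^{j/2}q_j$. Since $s\to0$, summing over $j$ proves the lemma. ∎

### B.4. Checking the assumptions

We show that (B.1) belongs to $\mathcal C_d(\rho)$ with probability tending to one. For each condition, we may use either $\mathbb P$ or $\mathbb Q$.

*The Hessian.* Let $G$ be a centred field with kernel $k$. For a unit vector $e$, the derivatives $\partial_eG(y)$ and $\partial_e^2G(y)$ have variances $1/n$ and at most $3/n^2$.

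These derivatives have period $2\pi\sqrt n$ in each coordinate and frequencies in the unit ball. By Bernstein's inequality, the Lipschitz constant of each is at most its supremum norm. That norm is thus at most twice the maximum over a grid of mesh $n^{-1/2}$, which has $e^{O(n\log n)}$ points per period cell. A union bound over this grid and a $1/4$-net of directions gives, with probability tending to one,
$$\sup|\nabla G|\le C\tau^2,\qquad\sup\|\nabla^2G\|_{\rm op}\le C\tau^2/\sqrt n .$$

Apply this to $A$ and $B$ under $\mathbb P$. In the variable $x$, the Hessian of $A$ has norm at most $C\tau^2/s$. Also $|\nabla_x\phi|^2\le C\tau^2/s^4$ and $\|\nabla_x^2\phi\|_{\rm op}=o(1)$. As $|g'|,|g''|\le1$,
$$\sup\|\nabla^2U\|_{\rm op}\le C\tau^2/s^4=C(\log d)^{7/10}=o(\Lambda).$$

*The gradient.* Under $\mathbb Q$ and given $\theta$, the pairs $(\partial_lA(Y),\partial_lB(Y))$ are independent with law $\mathcal N(0,\Sigma/n)$. In every $L^p(\mathbb Q)$, it follows that
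$$\frac{|\nabla A|^2}{a^2}=1+O(1/a),\qquad|\nabla B|^2=1+O(1/a),\qquad\frac{\langle\nabla A,\nabla B\rangle}a=\rho+O(1/a). \tag{B.4}$$
Moreover, $\nabla_xU=(0,\nabla A/s)+O(\tau/s^2)$ in every $L^p(\mathbb Q)$. Therefore $\mathbb E_{\mathbb Q}(|\nabla U|^2/d-1)^2\le d^{-1+o(1)}$, and Markov's inequality gives the second part of (A1).

*The vector field.* In the coordinates $(t,y)$, consider the field
$$\big(\langle\nabla B,W\rangle+\tau^2(1+g(\phi)),\ W\big).$$
Since $gg'=\phi$, its image under $\delta$ is
$$\tau\phi+\delta_0W+e^{-2n}\langle y,W\rangle=t-m-r_0+e^{-2n}\langle y,W\rangle .$$
Multiplying by $c_d$ and returning to the coordinates $x$, we obtain
$$V=\frac{1-s^{1/4}}{\sqrt2}\Big(s\big[\tau^{-2}\langle\nabla B,W\rangle+1+g(\phi)\big],\ W\Big).$$
It satisfies $h-c_dm=\delta V+r$, with $\|r\|_{L^2(\mathbb Q)}\le Cc_de^{-n/96}$.

With probability tending to one, $\|r\|_{L^2(\pi)}\le e^{-d/150}$. Both $V$ and $\delta V$ are $\pi$-integrable, so $\pi(\delta V)=0$. On this event,
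$$|\pi(h)-c_dm|\le e^{-d/150},\qquad\|h-\pi(h)-\delta V\|_{L^2(\pi)}\le e^{-d/150}. \tag{B.5}$$

Under $\mathbb Q$, Lemma 7 gives $\|V\|_4\le C$ and $\|\nabla_xV\|_2+\|h-c_dm\|_2\le C\tau/s=o(\Lambda)$. Markov's inequality then gives the three moment bounds in (A2).

Finally, Lemma 7 and (B.4) show that, in $L^1(\mathbb Q)$,
$$2|V|^2=(1-s^{1/4})^2\big(1+O(s)\big),\qquad\frac2d\langle\nabla U,V\rangle^2=(1-s^{1/4})^2\big(\rho^2+O(s)\big).$$
With probability $1-O(\sqrt s)$, the $\pi$-averages of both error terms are at most $\sqrt s$. Since $\rho>0$, the factor $(1-s^{1/4})^2$ absorbs them for large $d$. This gives $2\pi(|V|^2)\le1$ and (A3).

### B.5. Conclusion

Let $\mathcal G$ be the event that the problem lies in $\mathcal C_d(\rho)$ and that (B.5) holds. This event depends only on $\theta$ and the fields, and $\mathbb P(\mathcal G)\to1$.

Take an algorithm with worst-case mean squared error $\mathcal R$ on $\mathcal C_d(\rho)$. Let $\hat\theta$ be the projection of $\hat h/c_d+a\rho$ onto $[-\theta_0,\theta_0]$. Since $N\le e^{d/200}$, (B.5) gives
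$$\|(\hat\theta-\theta)\mathbf 1_{\mathcal G}\|_{L^2(\mathbb P)}\le\sqrt{\mathcal R}/c_d+o(\theta_0).$$
As $|\hat\theta-\theta|\le2\theta_0$, removing the indicator and replacing $\mathbb P$ by $\mathbb Q$ changes the second moment by $o(\theta_0^2)=o(a^2/N)$.

Now $c_d^2a^2\sim d/2$, so (B.2) yields, uniformly over algorithms,
$$\frac Nd\,\mathcal R\ge\frac12\Big(\frac1{1+\rho^2}+\frac{10}{L^2}\Big)^{-1}-o(1).$$
Letting $d\to\infty$ and then $L\to\infty$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We choose $\epsilon$ first, then $K$, then $R$, and finally let $d\to\infty$. All estimates are uniform over problems satisfying (A1–2). The constants $c,C>0$ may depend on $\epsilon$, $K$ and $R$, while $C_K$ depends on $K$ only. We repeatedly use $e^{C\Lambda}=d^{o(1)}$.

Consider one iteration in stationarity, so that $x\sim\pi$, $S$ and $w$ are independent. Call $(S,z)$ the *cell*. Given the cell, $w$ has the law $\nu$ in (2), and functions of $x=z+Sw$ become functions of $w$. If $Z$ is a function of the cell and of $w$, we write $Z'$ for its value after one step of $T_0$. Given the cell, $Z$ and $Z'$ have the same law.

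### C.1. Reduction to a single cell

Let $\mathsf n(x)$ be the projection of $\nabla U(x)/\sqrt d$ onto the ball of radius $2$. Define
$$G=S^\top\nabla U,\qquad v=\sqrt d\,S^\top V,\qquad b=\langle\mathsf n,V\rangle,\qquad Z_0=\frac{\langle G,v\rangle-Kb}{\sqrt K}.$$
By (A1), $\pi(|\nabla U|^2>2d)\le Cd^{-1/2}$. Lemma 5, the bound on $\|V\|_4$ and Hölder's inequality give
$$\|b-\langle\nabla U,V\rangle/\sqrt d\|_2\le d^{-c},\qquad\|Z_0\|_3+\|v\|_3\le d^{o(1)}. \tag{C.1}$$
Write $\mathcal V=\pi(|\nabla U|^2|V|^2+\langle\nabla U,V\rangle^2)$. From (A.4) and (C.1),
$$\|Z_0\|_2^2\le\mathcal V/d+o(1)\le1+o(1). \tag{C.2}$$

We also have
$$\|\nabla_wG-I_K\|_2+\|\nabla_wv-bI_K\|_2+\|\nabla_wb\|_2\le d^{-c}. \tag{C.3}$$
The three terms are handled as follows.

- For the first, apply (A.4) and Lemma 5 to $\nabla_wG=S^\top\nabla^2U\,S$.
- For the second, apply (A.4) to $\nabla_wv=\sqrt d\,S^\top\nabla V\,S$. Then use (C.1) and $\operatorname{div}V=\langle\nabla U,V\rangle-\delta V$, where $\|\delta V\|_2\le C\Lambda$.
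- For the third, use $\mathbb E|\nabla_wb|^2=(K/d)\,\pi(|\nabla b|^2)$ and $|\nabla b|\le C\Lambda|V|/\sqrt d+2|\nabla V|$.

Choose a smooth function $\chi_0$ with compact support in $(-1,1)^K$. We require it to have mean $1$ and to satisfy $\|\chi_0-1\|_2\le\epsilon$ under the uniform law. Put $\chi(w)=\chi_0(w/R)$ and
$$Z=K^{-1/2}\big(\langle G,\chi v\rangle-\operatorname{div}_w(\chi v)\big).$$
Integration by parts in the cell gives the first identity below. The second follows from $\mathbb E\chi=1$, $\mathbb E\nabla\chi=0$ and $\mathbb E\,SS^\top=(K/d)I_d$:
$$\nu(Z)=0,\qquad\mathbb E[Z\mid x]=\sqrt{K/d}\;\delta V(x). \tag{C.4}$$
By (C.3),
$$\big\|Z-\chi Z_0+K^{-1/2}\langle\nabla\chi,v\rangle\big\|_2\le d^{-c}. \tag{C.5}$$
The variable $w$ is independent of $(Z_0,v)$, and $|\nabla\chi|=O(1/R)$. For $R$ large enough, it follows that
$$\|Z-Z_0\|_2\le2\epsilon+o(1). \tag{C.6}$$

Let $P$ be the kernel of Algorithm 1. Its Dirichlet form is $\langle f,(1-P)f\rangle_\pi=\mathbb E\langle f,(1-T)f\rangle_\nu$. By (C.4) and the Cauchy–Schwarz inequality, Lemma 6 applies to $g=\delta V$ with
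$$\beta=\frac dK\,\mathbb E\langle Z,(1-T)^{-1}Z\rangle_\nu .$$

Let $p_0=e^{-\operatorname{osc}D}$, the oscillation being taken over $\mathsf C$. The independence sampler satisfies $T_1(w,\cdot)\ge p_0\nu$. On functions with zero mean, we therefore have
$$1-T\ge(1-\epsilon)(1-T_0)+\epsilon p_0 .$$
By convexity, for $\lambda\in[-1,1]$,
$$\frac1{(1-\epsilon)(1-\lambda)+\epsilon p_0}\le\frac1{2(1-\epsilon)}+\frac{1+\lambda}{2\epsilon p_0}.$$
Inversion reverses the order of positive operators, and $\langle Z,(1+T_0)Z\rangle_\nu=\frac12\mathbb E[(Z+Z')^2\mid S,z]$. Hence
$$\frac{2K\beta}d\le\frac{\|Z\|_2^2}{1-\epsilon}+\frac1{2\epsilon}\,\mathbb E\big[e^{\operatorname{osc}D}(Z+Z')^2\big]. \tag{C.7}$$
It remains to show that the last expectation is of order $\epsilon^2$.

### C.2. Most cells are nearly Gaussian

We have $\nabla^2D=\nabla_wG-I_K$. Since $D(0)=D(e_k)=0$, each $\partial_kD$ vanishes somewhere in $\mathsf C$. On every cell, (A1) therefore gives
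$$\sup_{\mathsf C}\big(|D|+|\nabla D|\big)\le C\Lambda .$$

From $G=w-\mu+\nabla D$, we get $|\mu|\le C_1\Lambda$ whenever $|G|\le\Lambda$, for some constant $C_1$. Given $x$ with $|\nabla U(x)|^2\le2d$, the coordinates of $G$ are sub-Gaussian with parameter $2$. Since $\Lambda^2/\log d\to\infty$, we have $\mathbb P(|\mu|>C_1\Lambda)\le d^{-c}$.

On cells with $|\mu|\le C_1\Lambda$, the Lebesgue density of $\nu$ on $\mathsf C$ is at least $e^{-C\Lambda}$. Together with (C.3) and $|\nabla^2D|\le C\Lambda$, this gives
$$\mathbb E\Big[\int_{\mathsf C}|\nabla^2D(u)|^{2K}du\,;\ |\mu|\le C_1\Lambda\Big]\le d^{-c}.$$
Morrey's inequality bounds the oscillation of $\nabla D$ by a constant times the $L^{2K}(\mathsf C)$ norm of $\nabla^2D$. By Markov's inequality, there is thus $c_1>0$ such that
$$\sup_{\mathsf C}\big(|D|+|\nabla D|\big)\le d^{-c_1} \tag{C.8}$$
with probability at least $1-d^{-c_1}$. Call a cell *regular* if (C.8) holds.

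By (C.1), (C.5) and Hölder's inequality,
$$\mathbb E[Z^2+Z_0^2\,;\text{ cell not regular}]\le d^{-c}. \tag{C.9}$$
Irregular cells consequently contribute at most $4e^{C\Lambda}d^{-c}=o(1)$ to the expectation in (C.7). On regular cells, $e^{\operatorname{osc}D}\le2$ for large $d$.

Call a cell *central* if it is regular and $|\mu|_\infty\le R-\sqrt R$. Let $\mathbf 1_c$ be the indicator of this event. A regular cell that is not central satisfies $|w-G|_\infty>R-\sqrt R-1$. Given $(x,S)$, this last event has probability at most $K(\sqrt R+1+|G|)/R$. In addition,
$$\mathbb E[Z_0^2|G|]\le C_K\,\pi\big(|V|^2|\nabla U|^3d^{-3/2}\big)\le C_K+o(1),$$
where the second inequality follows by splitting at $|\nabla U|^2=2d$. With (C.2) and (C.9), we obtain, for $R$ large enough,
$$\|Z_0(1-\mathbf 1_c)\|_2\le\epsilon+o(1). \tag{C.10}$$

### C.3. The antithetic step nearly reverses the sign of $Z$

Put $\xi=w-\mu$. On a central cell, define the constants $b_0=\nu(b)$ and $v_0=\nu(v-b_0\xi)$, and the polynomial
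$$\Gamma(\xi)=K^{-1/2}\big(\langle v_0,\xi\rangle+b_0(|\xi|^2-K)\big).$$
Then
$$\sqrt K\,(Z_0-\Gamma)=\langle\nabla D,v\rangle+\langle\xi,\,v-v_0-b_0\xi\rangle-K(b-b_0).$$

A standard Gaussian law restricted to a convex set has Poincaré constant at most $1$. On a central cell, $\nu$ therefore has Poincaré constant at most $e^{\operatorname{osc}D}\le2$. Apply this first to $b$ and then to $v-b_0\xi$, using (C.3). It follows that $(b-b_0)\mathbf 1_c$ and $(v-v_0-b_0\xi)\mathbf 1_c$ tend to $0$ in $L^2$. On central cells we also have (C.8) and $|\xi|\le2R\sqrt K$. Hence
$$\|(Z_0-\Gamma)\mathbf 1_c\|_2=o(1). \tag{C.11}$$

Under $\gamma$, the linear and radial parts of $\Gamma$ are orthogonal, and so are those of $\Gamma+\Gamma\circ\Psi$. By rotation invariance, $\gamma((\Gamma+\Gamma\circ\Psi)^2)\le\eta_K\gamma(\Gamma^2)$, where
$$\eta_K=\max\Big\{\frac{\mathbb E_\gamma(|\xi|-|\Psi(\xi)|)^2}K,\ \frac{\mathbb E_\gamma(|\xi|^2+|\Psi(\xi)|^2-2K)^2}{2K}\Big\}.$$
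The first term is at most $4/K$, because $\operatorname{Var}_\gamma|\xi|\le1$.

For the second term, the variable $(|\xi|^2-K)/\sqrt{2K}$ has variance one and converges in law to a standard Gaussian. Its quantile function thus converges in $L^2(0,1)$ to the Gaussian one, which is antisymmetric about $1/2$. Hence $\eta_K\to0$. Fix $K$ so that $6\eta_K\le\epsilon^2$ and $2/K\le\epsilon$.

On a central cell, the law of $\xi$ is $\gamma$ restricted to a set containing $[-\sqrt R,\sqrt R]^K$ and reweighted by $e^{-D}$. The kernel $T_0$ sends $\xi$ to $\Psi(\xi)$, except with probability at most $\mathbf 1\{|\Psi(\xi)|>\sqrt R\}+\operatorname{osc}D$. In that case $\xi$ does not move.

The polynomials $\Gamma$ form a finite-dimensional space. For $R$ large and then $d$ large, we therefore have, on every central cell,
$$\gamma(\Gamma^2)\le2\nu(\Gamma^2),\qquad\mathbb E[(\Gamma+\Gamma')^2\mid S,z]\le3\eta_K\gamma(\Gamma^2)\le\epsilon^2\nu(\Gamma^2).$$
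Combining this with (C.2), (C.6), (C.10) and (C.11) gives
$$\|Z+Z'\|_2\le7\epsilon+o(1).$$

### C.4. Conclusion

Substituting into (C.7), we find
$$\frac{2K\beta}d\le\frac{(\|Z_0\|_2+2\epsilon)^2}{1-\epsilon}+49\epsilon+o(1)\le\frac{\mathcal V}d+C_0\epsilon+o(1),$$
where $C_0$ is an absolute constant. Also $N/M\le(1+\epsilon)K+o(1)$. By Lemma 6, after enlarging $C_0$,
$$\frac Nd\,\mathbb E\Big[\Big(\frac1M\sum_{i=1}^M\delta V(X_i)\Big)^2\Big]\le\frac{\mathcal V}d+C_0\epsilon+o(1).$$

By stationarity and (A2), this average differs from $\hat h-\pi(h)$ by at most $Ce^{-d/200}=o(\sqrt{d/N})$ in $L^2$. Choosing $\epsilon$ with $C_0\epsilon<\eta$ proves the theorem. ∎
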